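\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\let\eps\varepsilon
\allowdisplaybreaks

\begin{document}

\title[The average target hitting time on a random regular graph]
{Gaussian, Poisson and St.\ Petersburg limits for the average target hitting time on a random regular graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On an Erd\H{o}s--R\'enyi graph, the Central Limit Theorem (CLT) for the average target hitting time $H_j$ is driven by the degree of the target $j$. We determine the fluctuations that remain when all degrees are conditioned to equal $d$, where $3\le d\le n/2$. A CLT holds if and only if $\min_{k\ge3}|\log((d-1)^k/n)|\to\infty$. If $d\to\infty$ and $(d-1)^k/n$ has a finite positive limit for some $k=k_n\geq 3$, the fluctuations are Poisson. For fixed $d$ we show that $H_j=\frac{d-1}{d-2}n-\frac{d}{d-2}\log_{d-1}n+O_{\P}(1)$, and that the last term has no limit law but cycles through a family of semistable laws. For $d=3$ these are the limit laws of the St.\ Petersburg game.
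\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$ with degrees $d_j$. Simple random walk on $G$ has stationary distribution $\pi_j=d_j/(2|E|)$. Write $H_{ij}$ for the expected number of steps it needs to get from $i$ to $j$. The average target and starting hitting times are
\[
H_j:=\sum_{i\in V}\pi_iH_{ij}\qquad\text{and}\qquad H^i:=\sum_{j\in V}\pi_jH_{ij}.
\]
L\"owe and Terveer \cite{LT} proved a CLT for $H_j$ on Erd\H{o}s--R\'enyi graphs whose mean degree exceeds a suitable power of $\log n$ and whose edge probability stays away from $1$. They write $H_j$ as $2|E|/d_j$ times a spectral sum. The first factor produces the Gaussian limit, and the second is negligible.

We ask what happens when the first factor is frozen. It equals $n$ for every $j$ exactly when $G$ is regular, and an Erd\H{o}s--R\'enyi graph conditioned to be $d$-regular is uniformly distributed. So from now on, $G$ is a uniform simple $d$-regular graph on $V$, where $d=d_n$ satisfies
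\begin{equation}\label{eq:range}
3\le d\le n/2,\qquad dn\text{ even}.
\end{equation}
Limits may be taken along any sequence of such $n$. The graph is asymptotically almost surely (a.a.s.)\ connected, and we set all hitting times to $0$ if it is not. Put
\[
q:=d-1,\qquad p:=\frac dn,\qquad \theta:=\frac{d-1}{d-2},\qquad \kappa:=\frac d{d-2}.
\]

For fixed $d$, the Law of Large Numbers $H_j=(\theta+o_\P(1))n$ is well known, see Cooper and Frieze \cite{CF} and, in the physics literature, Martin and \v{S}ulc \cite{MS}. It comes from comparing the Green function of $G$ with that of the infinite tree. Quantitative comparisons of this kind appear in the local Kesten--McKay law \cite{BHY} and in the recent work of Hartung and Klippel \cite{HK} on cover times. They do not reach the precision $o(1/n)$ that our question requires. The sharp formulas for hitting times in \cite{OS,GJS} concern Erd\H{o}s--R\'enyi graphs. Limit laws are known for traces of functions of a random regular graph \cite{DJPP,Joh} and for single entries of functions of Wigner matrices \cite{PRS}. We are not aware of an earlier result on the fluctuations of $H_j$ under \eqref{eq:range}.

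Our first theorem says precisely when a CLT survives the conditioning. Let
\[
\Delta_n:=\min_{k\in\{3,4,\dots\}}\bigl|\log(q^k/n)\bigr|.
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:range} and fix a vertex $j$.
\begin{enumerate}
\item[(a)] If $\Delta_n\to\infty$ and $m$ is the smallest integer with $m\ge3$ and $q^m\ge n$, then
\[
\sqrt{\frac{q^m}{2n(1-p)^3}}\Bigl(H_j-\theta(n-1)+\kappa(m-1)+\frac{2-5p}{d}\Bigr)\Rightarrow\mathcal N(0,1).
\]
\item[(b)] If $d\to\infty$ and $q^m/n\to\gamma\in(0,\infty)$ for integers $m=m_n\ge3$, then
\[
H_j-\theta(n-1)+\kappa m\Rightarrow\frac2\gamma\Poi\Bigl(\frac\gamma2\Bigr).
\]
\item[(c)] If $\Delta_n\not\to\infty$, no deterministic centering and scaling makes $H_j$ converge to $\mathcal N(0,1)$.
\end{enumerate}
\end{thm}

Thus the CLT breaks down at each of the degrees $d\asymp n^{1/3},n^{1/4},\dots$, and also for bounded $d$. To describe the latter case, let $t>0$, take independent $\Pi_l\sim\Poi(tq^l)$, $l\in\Z$, and define
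\begin{equation}\label{eq:S}
S(t):=\sum_{l\in\Z}\Bigl(\frac{\Pi_l}{tq^l}-\mathbf 1_{\{l\ge0\}}\Bigr)-\log_qt.
\end{equation}
This law is semistable of index one and does not change when $t$ is replaced by $qt$. For $q=2$ it is classical. If $\Sigma_N$ is the total gain in $N$ St.\ Petersburg games, then $S(t)$ is the limit of $\Sigma_N/N-\log_2N$ along $N=\lfloor t2^r\rfloor$, by Martin-L\"of \cite{ML} and Cs\"org\H{o} and Dodunekova \cite{CD}.

\begin{thm}\label{thm:fixed}
Fix $d\ge3$. Let $n\to\infty$, with $dn$ even, in such a way that the fractional part of $\log_q(d/2n)$ tends to $\log_qt$. Then
\[
\frac{H_j-\theta(n-1)}\kappa+\log_q\frac{2n}d\Rightarrow S(t),
\]
jointly for finitely many fixed targets $j$, with independent limits. For fixed $i\ne j$,
\[
\frac{H_{ij}-\theta n}{\kappa}+\log_q2\Rightarrow S(t)-S'(2t),
\]
where $S'(2t)$ is an independent copy of $S(2t)$. Along the full sequence of admissible $n$, no deterministic centering and scaling gives $H_j$ a non-degenerate limit law.
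\end{thm}

Oscillations in $\log_qn$ are familiar from graph distances \cite{HHM} and from counts of geodesics \cite{BHOPW}. Here they come together with a logarithmic shift. The shift produces a version of the St.\ Petersburg paradox: almost every target is easier to hit than the average one.

\begin{cor}\label{cor:paradox}
Fix $d\ge3$. Then $H^i=\theta n+O_\P(1)$, and $H^i$ equals $\frac1n\sum_jH_j$. For every sequence $\omega_n\to\infty$, the proportion of vertices $j$ with
\[
\bigl|H_j-(H^i-\kappa\log_qn)\bigr|\le\omega_n
\]
tends to $1$ in probability.
\end{cor}

The mechanism is as follows. A cycle of length $k$ through $j$ raises $H_j$ by an amount of order $n/q^k$, while the expected number of such cycles is of order $q^k/n$. These are the payoffs and odds of a St.\ Petersburg game. For fixed $d$, all lengths $k=\log_qn+O(1)$ contribute. For growing $d$, a single length dominates.

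Section \ref{sec:dec} expands the spectral sum in non-backtracking walks. Sections \ref{sec:mom}--\ref{sec:negl} analyze this expansion for $d\le n^{2/5}$, and Section \ref{sec:stein} treats larger degrees by Stein's method. The results above are deduced in Section \ref{sec:final}. The facts about random regular graphs that we take from the literature are stated in the Appendix.

The letter $C$ denotes constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, $d$ or the length of a walk.

\section{Non-backtracking decomposition of the hitting times}\label{sec:dec}

Let $A$ be the adjacency matrix of $G$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A/d$, with orthonormal eigenvectors $v_1,\dots,v_n$. For connected $G$, \cite[Theorem 3.1]{Lov} gives
\begin{equation}\label{eq:Z}
H_{ij}=n(Z_{jj}-Z_{ij}),\quad H_j=nZ_{jj},\quad\text{where}\quad Z_{ab}:=\sum_{r=2}^n\frac{v_{ra}v_{rb}}{1-\lambda_r}.
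\end{equation}
The rows of $Z$ sum to zero, so $H^i=\frac1n\sum_jH_j$.

A walk is \emph{non-backtracking} if it never reverses its previous step. From any vertex there are $D_k:=dq^{k-1}$ such walks of length $k\ge1$. Let $W_k(a,b)$ count those leading from $a$ to $b$, and put
\[
Y_k(a,b):=\frac{nW_k(a,b)}{D_k},\qquad K:=\lceil\log^2n\rceil.
\]

\begin{prop}\label{prop:dec}
Under \eqref{eq:range}, a.a.s.\ and uniformly in $a,b\in V$,
\begin{equation}\label{eq:dec}
nZ_{ab}=\theta(n\delta_{ab}-1)+\kappa\sum_{k=1}^K\bigl(Y_k(a,b)-1\bigr)+O(1/n).
\end{equation}
\end{prop}

\begin{proof}
We have $W_0=I$, $W_1=A$, $W_2=A^2-dI$ and $W_{k+1}=AW_k-qW_{k-1}$ for $k\ge2$. This gives the classical representation $W_k=P_k(A)$ (see e.g.\ \cite{ABLS}), where
\[
\sum_{k\ge0}P_k(x)z^k=\frac{1-z^2}{1-xz+qz^2}.
\]
By Lemma \ref{lem:spec} we may assume that $|\lambda_r|\le0.95$ for $r\ge2$. If $|x|\le0.95d$, both solutions of $\alpha+q/\alpha=x$ have modulus at most $0.95q$. Indeed, non-real solutions have modulus $\sqrt q$, while $\alpha+q/\alpha$ increases on $[\sqrt q,\infty)$ and exceeds $0.95d$ at $\alpha=0.95q$. Hence $|P_k(x)|\le2(k+1)(0.95q)^k$, and we may put $z=1/q$ to get
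\[
\frac1{1-\lambda_r}=\theta\sum_{k=0}^Kq^{-k}P_k(d\lambda_r)+O(n^{-2}).
\]
Multiply by $nv_{ra}v_{rb}$ and sum over $r\ge2$. The sum $\sum_{r\ge2}P_k(d\lambda_r)v_{ra}v_{rb}$ equals $\delta_{ab}-1/n$ for $k=0$ and $W_k(a,b)-D_k/n$ for $k\ge1$. Since $\theta q^{-k}D_k=\kappa$, we obtain \eqref{eq:dec}.
\end{proof}

\section{Moments of the walk counts}\label{sec:mom}

In Sections \ref{sec:mom}--\ref{sec:negl} we assume $d\le n^{2/5}$. With a sufficiently large absolute constant $C_0$, set
\[
\rho:=\frac{4^{1/3}}q<0.8,\qquad\eta_k:=k^{C_0}\Bigl(\frac dn+\rho^{\lfloor(k-1)/2\rfloor}\Bigr).
\]
Then $\eta_k=O(1)$ for $k\le K$, and $\eta_k=O(1/q)$ for $3\le k\le K$.

\begin{prop}\label{prop:mom}
For $1\le k\le K$ and $a,b\in V$,
\begin{align}
\E Y_k(a,b)&=1+O(\eta_k),\label{eq:m1}\\
\E\bigl(Y_k(a,b)-1\bigr)^2&\le C(\eta_k+n/q^k),\label{eq:m2}\\
\E\bigl[(Y_k(a,a)-1)(Y_k(b,b)-1)\bigr]&\le C\eta_k\qquad\text{if }a\ne b.\label{eq:m3}
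\end{align}
\end{prop}

We reveal the graph along random walks, an idea of Broder and Shamir \cite{BS}. Given $G$, let $X$ and $X'$ be independent uniform non-backtracking walks of length $k$. They start at $a$ and $a'$ and have targets $b$ and $b'$. We call these vertices \emph{roots}, and say that a walk \emph{succeeds} if it ends at its target. Thus
\[
\E Y_k(a,b)=n\P(X\text{ succeeds}),\qquad\E[Y_k(a,b)Y_k(a',b')]=n^2\P(X,X'\text{ succeed}).
\]
Run $X$ first and then $X'$. A step is \emph{fresh} if its edge has not been traversed before, and \emph{old} otherwise. A \emph{collision} is a fresh step that lands at a root or at a vertex visited earlier. A fresh step that is not a collision cannot be followed by an old step of the same walk. So in a successful walk, every maximal run of fresh steps ends with a collision. A walk is \emph{good} if it has a fresh step and does not traverse the edge of its last fresh step again.

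Given the history, $G$ is uniform among the $d$-regular graphs containing the graph $F$ of traversed edges. Hence Lemma \ref{lem:edge} applies, with a relative error $\eps=O((d+k)/n)$. The next lemma holds for $X$ alone and for the two walks together.

\begin{lem}\label{lem:crude}
For $c\le3$, the probability of at least $c$ collisions is $O(k^Cn^{-c})$. For $c\le2$, the probability of exactly $c$ collisions and at least $k/2$ old steps is $O(k^Cn^{-c}\rho^{k/2})$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:edge}, each step is a collision with conditional probability $O(k/n)$. This gives the first claim.

After at most two collisions, $F$ has cycle rank at most two. The degrees in its $2$-core then satisfy $\sum_u(\deg u-2)\le2$, so that $\prod_u(\deg u-1)\le4$. Three consecutive vertices of a non-backtracking walk are distinct. Therefore the core contains $O(4^{\ell/3})$ such walks of length $\ell$ from a given vertex. A non-backtracking walk in $F$ is determined by its endpoints and its part in the core, and this part is a single subwalk. So the conditional probability that the next $\ell$ steps of a walk are old is $O(k^C\rho^\ell)$.

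A maximal run of old steps begins at the start of a walk or right after a collision. There are thus $O(k^C)$ choices for the times of the collisions and of these runs. For each choice, multiply the conditional probabilities.
\end{proof}

\begin{lem}\label{lem:good}
Both $\P(X\text{ is good and succeeds})$ and $\P(X'\text{ is good and succeeds}\mid X)$ are at most $(1+\eps)/n$.
\end{lem}

\begin{proof}
Write $X$ for the walk in question and $b$ for its target. Condition throughout on the graph $F_0$ revealed before it starts.

Cut a good successful trajectory at its last fresh step, say step $t$ from $u$ to $v$. This leaves an initial walk $\alpha$ of length $t-1$ and, reading backwards, a walk $\check\alpha$ of length $k-t$ from $b$ to $v$. With $F_\alpha:=F_0\cup\alpha$ we have $\check\alpha\subset F_\alpha$ and $uv\notin F_\alpha$. Let $\tilde d=d-\deg_{F_\alpha}$. By Lemma \ref{lem:edge} and the identity $dD_k=D_tD_{k-t+1}$, the probability in question is at most
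\begin{equation}\label{eq:cut}
\frac{1+\eps}n\sum_{t=1}^k\sum_{\alpha,\check\alpha}\P(F_\alpha\subset G)\frac{\tilde d_u}{D_t}\frac{\tilde d_v}{D_{k-t+1}}.
\end{equation}
Let $\check X$ be a further independent non-backtracking walk from $b$. The summand is the probability that $X$ follows $\alpha$, that $\check X$ follows $\check\alpha$, and that both then use an edge outside $F_\alpha$.

Let $\ell_t$ be the number of initial steps of $\check X$ that lie in $F_0\cup(X_0,\dots,X_{t-1})$. The inner sum in \eqref{eq:cut} is at most $\P(t+\ell_t=k)$. Since $t+\ell_t$ is strictly increasing in $t$, these events are disjoint, and the double sum is at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
We first claim that a successful walk which makes exactly one collision and is not good has at least $k/2$ old steps. Its fresh steps are consecutive. Their edges form either a path, possibly closed, whose interior vertices are new, or a cycle of new vertices attached by a stem. The target is not a new vertex. So a non-backtracking continuation that reuses the last fresh edge and ends at the target reuses all these edges. This proves the claim.

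Lemmas \ref{lem:crude} and \ref{lem:good} now give
\[
\E Y_k(a,b)\le1+\eps+O\bigl(k^C(n^{-1}+\rho^{k/2})\bigr)\le1+C\eta_k.
\]
The matching lower bound is trivial for $k\le2$. For $k\ge3$ we apply Lemma \ref{lem:edge} one edge at a time. The following expectations hold up to factors $1+O(k^2d/n)$. If $a\ne b$, the expected number of paths of length $k$ from $a$ to $b$ is $D_k/n$. If $a=b$, consider the walks that follow a stem of length $r$, go once around a cycle of length $k-2r\ge3$, and return along the stem. Their expected number is $q^k/n$ for $r=0$ and $(q-1)q^{k-r-1}/n$ for $r\ge1$. The sum over $r$ is $(D_k-q^{k-\lfloor(k-1)/2\rfloor})/n$. This proves \eqref{eq:m1}.

Now suppose that both walks succeed and that $X'$ is not good. Recall that $X$ makes at least one collision.
\begin{itemize}
\item Three or more collisions have probability $O(k^Cn^{-3})$.
\item If there are exactly two, then $X'$ has no fresh step or falls under the claim. This has probability $O(k^Cn^{-2}\rho^{k/2})$.
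\item If there is exactly one, then $X'$ stays inside the trace of $X$. This trace is a path if $a\ne b$, is unicyclic if $a=b$, and contains no other root. The case is therefore impossible in the setting of \eqref{eq:m3}. In the setting of \eqref{eq:m2}, the trace contains at most two non-backtracking walks of length $k$ from $a$ to $b$, so the probability is at most $2\P(X\text{ succeeds})/D_k$.
\end{itemize}
Together with Lemma \ref{lem:good} we obtain
\[
\E Y_k(a,b)^2\le(1+\eps+2n/D_k)\,\E Y_k(a,b)+C\eta_k,
\]
and $\E[Y_k(a,a)Y_k(b,b)]\le1+C\eta_k$ for $a\neq b$. By \eqref{eq:m1}, these bounds imply \eqref{eq:m2} and \eqref{eq:m3}.
\end{proof}

\section{Poisson approximation}\label{sec:poi}

We turn to the terms of \eqref{eq:dec} that carry the fluctuations. Fix a finite set $R$ of roots; constants may depend on $|R|$. A \emph{type} is a pair $\tau=(\{a,b\},k)$ with $a,b\in R$, possibly equal, and a length $k\ge1$. We write
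\[
Y_\tau:=Y_k(a,b),\qquad\nu_\tau:=\frac{D_k}{(1+\delta_{ab})n}.
\]

\begin{prop}\label{prop:poi}
Consider a bounded number of distinct types, depending on $n$, whose lengths satisfy $k\ge3$ and $n=O(q^k)$. Assume that either
\begin{enumerate}
\item[(I)] $d$ is fixed and $q^k=O(n)$ for all these lengths, or
\item[(II)] $d\to\infty$ and $q^{k-1}=o(n)$ for all these lengths.
\end{enumerate}
Let $\Pi_\tau\sim\Poi(\nu_\tau)$ be independent. Then, for bounded real sequences $\xi_\tau$,
\[
\E\exp\Bigl(\ii\sum_\tau\xi_\tau\sqrt{\nu_\tau}\,Y_\tau\Bigr)-\E\exp\Bigl(\ii\sum_\tau\xi_\tau\frac{\Pi_\tau}{\sqrt{\nu_\tau}}\Bigr)\to0.
\]
\end{prop}

For the proof we grow a breadth-first forest from $R$. In round $s=0,1,\dots$ we go through the trees in a fixed order. For every vertex $u$ of depth $s$, we reveal its remaining edges one by one, in uniformly random order. If an edge $uv$ leads to a new vertex, then $v$ becomes a child of $u$. Otherwise we record a \emph{collision} of type $(\{a,b\},k)$, where $a,b$ are the roots of $u,v$ and
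\[
k=\operatorname{depth}(u)+\operatorname{depth}(v)+1\in\{2s+1,2s+2\}.
\]
Let $N_\tau$ be the number of collisions of type $\tau$. Let $p_{t,\tau}$ be the conditional probability that step $t$ is one, and put $\Lambda_\tau:=\sum_tp_{t,\tau}$. Then $\E N_\tau=\E\Lambda_\tau$.

\begin{lem}\label{lem:comp}
Let $\tau$ have length $k$, put $s=\lfloor(k-1)/2\rfloor$, and assume that $D:=D_{s+1}=o(n)$. Then $p_{t,\tau}\le CD/n$ and $\Lambda_\tau\le C\nu_\tau$. If $k\ge3$, then also
\[
\E|\Lambda_\tau-\nu_\tau|\le C\nu_\tau\bigl(D/n+q^{-s}\bigr).
\]
\end{lem}

\begin{proof}
Say that a vertex with $\tilde d$ unrevealed edges has $\tilde d$ free stubs. When we explore from $u$, call a free stub \emph{eligible} unless it sits at $u$ or at a known neighbour of $u$. By Lemma \ref{lem:edge}, a step of round $s$ lands in a given set of vertices with conditional probability
\[
\bigl(1+O(D/n)\bigr)\frac{\#\{\text{eligible stubs in the set}\}}{dn}.
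\]
In this round each tree makes at most $D$ steps. It has at most $D$ free stubs at depth $s$ and at most $qD$ at depth $s+1$. Since $q^{k-2s-1}D^2=dD_k$, the first two bounds follow.

Let $c_h$ be the number of collisions in round $h$. By what we just proved, $\E c_h\le CD_{h+1}^2/n$. Compared with full $d$-regular trees, a collision in round $h\le s$ removes at most $2q^{s-h}$ vertices of depth $s+1$. The total loss is therefore at most
\[
B:=2\sum_{h\le s}q^{s-h}c_h,\qquad\text{and}\qquad\E B\le CD^2/n.
\]
In particular, each tree makes at least $D-B$ steps in round $s$. At the $t$-th step of the current tree in this round, the numbers of free stubs are
\[
\begin{array}{l|ccc|c}
&\text{an earlier tree}&\text{the current tree}&\text{a later tree}&\text{error}\\\hline
\text{depth }s&0&D-t&D&O(B+1)\\
\text{depth }s+1&qD&qt&0&O(q(B+1))
\end{array}
\]
At most $qd$ stubs of depth $s+1$ are ineligible. At depth $s$, the ineligible stubs are those at $u$ and those at vertices joined to $u$ by a collision. Each collision affects at most $2d$ steps in this way, each by at most $d$ stubs, and $d^2=O(D)$ because $s\ge1$. Summing over the steps gives
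\[
\Lambda_\tau=\bigl(1+O(D/n)\bigr)\frac{q^{k-2s-1}}{dn}\Bigl(\frac{D^2}{1+\delta_{ab}}+O\bigl(D(B+d)\bigr)\Bigr).
\]
The last claim follows, since $d/D=q^{-s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poi}]
In the notation of Lemma \ref{lem:comp}, each of our types satisfies $D=o(n)$ and
\begin{equation}\label{eq:small}
\sqrt{\nu_\tau}\bigl(D/n+q^{-s}+\eta_k\bigr)\to0.
\end{equation}
In case (I) this holds because $\nu_\tau=O(1)$ and $q^s\asymp\sqrt n$. In case (II) we have $\nu_\tau=o(q)$, and all three terms in the bracket are $O(q^{-1/2})$. For $D/n$, use $d\le n^{2/5}$ if $k=3$, and $s+1\le k-2$ if $k\ge4$. Hence $\E|\Lambda_\tau-\nu_\tau|=o(\sqrt{\nu_\tau})$.

A collision of type $\tau$, together with the two forest paths to the roots, yields $1+\delta_{ab}$ non-backtracking walks of length $k$ from $a$ to $b$. Different collisions yield different walks. Thus $\nu_\tau Y_\tau\ge N_\tau$, and \eqref{eq:m1} and \eqref{eq:small} give
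\[
\E|\nu_\tau Y_\tau-N_\tau|=\nu_\tau\E Y_\tau-\E\Lambda_\tau=o(\sqrt{\nu_\tau}).
\]
So we may replace $\nu_\tau Y_\tau$ by $N_\tau$.

We finish with the martingale approach to Poisson convergence, cf.\ \cite{Bro}. Put $\vartheta_\tau=\xi_\tau/\sqrt{\nu_\tau}$ and $z_t=\sum_\tau p_{t,\tau}(e^{\ii\vartheta_\tau}-1)$. Conditioning step by step shows that
\begin{equation}\label{eq:mart}
\E\Bigl[e^{\ii\sum_\tau\vartheta_\tau N_\tau}\prod_t(1+z_t)^{-1}\Bigr]=1.
\end{equation}
By Lemma \ref{lem:comp} we have the deterministic bounds $\sum_\tau\Lambda_\tau\vartheta_\tau^2=O(1)$ and $\sum_t|z_t|^2=o(1)$. Therefore
\[
\prod_t(1+z_t)=\exp\Bigl(\sum_\tau\Lambda_\tau(e^{\ii\vartheta_\tau}-1)+o(1)\Bigr),
\]
and the modulus of this product is bounded away from zero. Its ratio to $\exp(\sum_\tau\nu_\tau(e^{\ii\vartheta_\tau}-1))$, which is the Poisson characteristic function, tends to $1$ in probability. Bounded convergence in \eqref{eq:mart} completes the proof.
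\end{proof}

\section{Negligibility of short and long walks}\label{sec:negl}

Short walks are typically absent, so each short length contributes exactly $-\kappa$ to \eqref{eq:dec}. This is the source of the logarithmic shift. Long walks are so numerous that $Y_k$ is close to $1$.

\begin{prop}\label{prop:negl}
For $a,b\in V$ and $1\le l\le K$,
\begin{gather}
\P\bigl(Y_k(a,b)\ne0\text{ for some }1\le k\le l\bigr)\le Cq^l/n,\label{eq:short}\\
\E\sum_{k=l+1}^K|Y_k(a,b)-1|\le C\Bigl(\sqrt{n/q^{l+1}}+l^C\rho^{\lfloor l/2\rfloor/2}+K^C\sqrt{d/n}\Bigr).\label{eq:long}
\end{gather}
\end{prop}

\begin{proof}
For \eqref{eq:short} we may assume that $q^l\le n$. Lemma \ref{lem:comp} with $R=\{a,b\}$ then applies to all lengths $k\le l$, because $D\le C\sqrt{qn}$. A non-backtracking walk of length $k\geq1$ between roots must use an edge $uv$ outside the forest, and $\operatorname{depth}(u)+\operatorname{depth}(v)+1\le k$. So the event forces a collision of length at most $l$. The expected number of these is $O(q^l/n)$.

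For \eqref{eq:long}, take square roots in \eqref{eq:m2} and sum over $k$.
\end{proof}

\section{Stein's method for large degrees}\label{sec:stein}

In this section $n^{2/5}\le d\le n/2$. Let $J$ be the all-ones matrix, and put
\begin{gather*}
M:=A-pJ,\qquad Q_l:=(M^l)_{jj},\qquad w:=d(1-p),\\
\sigma^2:=2w^3/n,\qquad\beta:=n^{1/20}(1+d/\sqrt n).
\end{gather*}
Note that $\beta=o(\sigma)$, $\beta=o(d)$ and $d^{3/2}/n\le\beta$. All diagonal entries of $M$ equal $-p$, and all those of $M^2$ equal $w$. Define
\[
U_3:=Q_3+3pw,\qquad U_4:=Q_4-2w^2,\qquad U_5:=Q_5.
\]

\begin{prop}\label{prop:dense}
We have $U_3/\sigma\Rightarrow\mathcal N(0,1)$, $U_4=O_\P(d\beta)$ and $U_5=O_\P(d^2\beta)$.
\end{prop}

By Lemma \ref{lem:spec}, with probability $1-O(n^{-100})$,
\begin{equation}\label{eq:typ}
\|M\|\le C\sqrt d,\qquad\max_{u\ne v}|(M^2)_{uv}|\le C\beta.
\end{equation}
All pointwise estimates below are made on this event. Its complement is negligible in all expectations, because the integrands are $O(n^{30})$.

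We use an exchangeable pair \cite{Ste} built from switchings. Switchings were combined with Stein's method in \cite{Joh}, and were used to estimate entries of powers of $A$ in \cite{He}. Let $\bar A:=J-I-A$ and $\bar d:=n-1-d$. For a function $f$ of $(G,a,b,c)$ define
\[
\av f:=\frac n{d^2\bar d^2}\sum_{a,b,c\in V}A_{ja}\bar A_{ac}A_{cb}\bar A_{bj}\,f(G,a,b,c).
\]
In every non-zero term, $j,a,b,c$ are distinct. Let $G'$ arise from $G$ by replacing the edges $ja,bc$ with $jb,ac$. Primes denote quantities evaluated at $G'$, which again satisfies \eqref{eq:typ}. The map $(G,a,b,c)\mapsto(G',b,a,c)$ is an involution that preserves $\E\av\cdot$. Hence, if $\Psi$ changes sign under it and $\Phi$ depends only on $G$, then
\begin{equation}\label{eq:ibp}
\E[\av\Psi\Phi]=\tfrac12\E\av{\Psi(\Phi-\Phi')}.
\end{equation}
Direct multiplication gives
\begin{equation}\label{eq:prod}
\begin{gathered}
A\bar A=\tfrac{d\bar d}nJ-M^2-M,\qquad A^2\bar A=\tfrac{d^2\bar d}nJ-M^3-M^2,\\
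A\bar A^2=\tfrac{d\bar d^2}nJ+M^3+2M^2+M.
\end{gathered}
\end{equation}
In particular, the total weight of the pair $(a,b)$ in $\av\cdot$ is
\begin{equation}\label{eq:weight}
\frac{A_{ja}\bar A_{jb}}{d\bar d}\bigl(1+O(\beta/d)\bigr).
\end{equation}

With the coordinate vectors $e_u$, put $x=e_j-e_c$ and $y=e_a-e_b$. Then $M-M'=xy^t+yx^t$. Define
\[
\phi_l:=e_j^tM^ly,\qquad\chi_l:=e_j^tM^lx,\qquad\Psi_l:=\phi_l+\phi_l',
\]
where $x$ and $y$ stay fixed in the primed quantities. The involution sends $\phi_l$ to $-\phi_l'$, so it changes the sign of $\Psi_l$. We have
\[
\phi_0=0,\quad\phi_1=-\phi_1'=1,\quad\chi_0=1,\quad\chi_1=\chi_1'=-A_{jc},\quad\chi_2=\chi_2'=w-(M^2)_{jc}.
\]
For every vector $z$, telescoping gives
\begin{equation}\label{eq:tel}
e_j^t\bigl(M^l-(M')^l\bigr)z=\sum_{r+s=l-1}\bigl(\chi_r'\,y^tM^sz+\phi_r'\,x^tM^sz\bigr).
\end{equation}

\begin{lem}\label{lem:drift}
For $l=2,3,4$ we have $\frac w2\av{\Psi_l}=U_{l+1}+O(d^{l-2}\beta)$.
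\end{lem}

\begin{proof}
Summing out the unused indices gives
\[
\av{\phi_l}=\frac n{d^2\bar d^2}\Bigl(\sum_aA_{ja}(A\bar A^2)_{ja}(M^l)_{ja}-\sum_b\bar A_{jb}(A^2\bar A)_{jb}(M^l)_{jb}\Bigr).
\]
Insert \eqref{eq:prod}. The multiples of $J$ contribute $Q_{l+1}/d+(Q_{l+1}+Q_l)/\bar d$. By \eqref{eq:typ} and the Cauchy--Schwarz inequality, the rest is $O(d^{(l-1)/2}/n)$. Since $1/d+1/\bar d=(1+O(1/n))/w$, we get
\begin{equation}\label{eq:phi}
w\av{\phi_l}=Q_{l+1}+pQ_l+O\bigl(d^{(l+1)/2}/n\bigr).
\end{equation}
Next take $z=y$ in \eqref{eq:tel}, and use $x^ty=0$, $y^ty=x^tMy=2$ and $y^tMy=-2A_{ab}$. This yields
\begin{equation}\label{eq:psi}
\phi_2-\phi_2'=-2(A_{ab}+A_{jc}),\quad\phi_3-\phi_3'=4w+O(\beta),\quad\phi_4-\phi_4'=O(d\beta).
\end{equation}
For the last bound, note that all entries of $M^2$ and $M^3=AM^2$ are $O(d\beta)$, and that $\min(r,s)\le1$ in each term. Finally, \eqref{eq:weight} and \eqref{eq:prod} give
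\[
\av{A_{ab}}=\bigl(1+O(\beta/d)\bigr)\frac{(A^2\bar A)_{jj}}{d\bar d},\qquad\av{A_{jc}}=\frac n{d^2\bar d^2}\sum_cA_{jc}(A\bar A)_{jc}^2,
\]
and therefore
\begin{equation}\label{eq:avA}
\av{A_{ab}+A_{jc}}=2p+O\bigl((\beta+\sqrt d)/n\bigr).
\end{equation}
Now write $\Psi_l=2\phi_l-(\phi_l-\phi_l')$ and combine \eqref{eq:phi}--\eqref{eq:avA} with $\av1=1+O(\beta/d)$. For $l=3,4$ the term $pQ_l$ is $O(d^{l-2}\beta)$.
\end{proof}

\begin{lem}\label{lem:var}
We have $\E U_3^2=O(\sigma^2)$, $\E U_4^2=O(d^2\beta^2)$ and $\E U_5^2=O(d^4\beta^2)$.
\end{lem}

\begin{proof}
Take $z=e_a+e_b$ in \eqref{eq:tel}. Then $y^tM^sz=(M^s)_{aa}-(M^s)_{bb}=0$ for $s\le2$, and $x^tz=x^tMz=0$. So the right-hand side vanishes for $l\le3$, which means that
\begin{equation}\label{eq:key}
\tfrac12\Psi_l=(M^l)'_{ja}-(M^l)_{jb}=(M^l)_{ja}-(M^l)'_{jb},\qquad l=2,3.
\end{equation}
By the first equality, the involution and \eqref{eq:weight},
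\begin{equation}\label{eq:Psi2}
\E\av{\Psi_l^2}\le16\,\E\av{(M^l)_{jb}^2}=O(d^l/n),\qquad l=2,3.
\end{equation}
Taking $z=e_j$ in \eqref{eq:tel} gives
\begin{gather*}
Q_3-Q_3'=\Psi_2,\qquad Q_4-Q_4'=\Psi_3-A_{jc}\Psi_2,\\
|Q_5-Q_5'|\le C\sum_{s=1}^4d^{(4-s)/2}(|\phi_s|+|\phi_s'|).
\end{gather*}
Moreover, $\E\av{(\phi_s')^2}=\E\av{\phi_s^2}=O(d^{s-1})$ by \eqref{eq:typ} and \eqref{eq:weight}. Now Lemma \ref{lem:drift} and \eqref{eq:ibp} imply
\[
\E U_{l+1}^2\le Cd^{l-2}\beta\,\E|U_{l+1}|+\tfrac w4\E\av{\Psi_l(Q_{l+1}-Q_{l+1}')}+o(1).
\]
For $l=2,3,4$, the second term is $O(d^3/n)$, $O(d^4/n)$ and $O(d^4)$, respectively. The three bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Only the convergence of $T:=U_3/\sigma$ remains. Write $g_u:=(M^2)_{ju}$ and $\zeta:=(1-p)g_b-pg_a$. By \eqref{eq:key}, the involution sends $\zeta$ to $\zeta+\Psi_2/2$. By \eqref{eq:psi},
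\[
\tfrac12\Psi_2=g_a-g_b+A_{ab}+A_{jc}=O(\beta).
\]
Together with \eqref{eq:avA} and \eqref{eq:Psi2}, this shows that $\E\av{g_a^2}$, $\E\av{g_b^2}$ and $\E\av{\zeta^2}$ are $O(d^2/n)$.

Let $f$ be bounded, with bounded derivatives $\dot f$ and $\ddot f$. We use Lemma \ref{lem:drift}, the involution, and Taylor's formula with $T'-T=-\Psi_2/\sigma$:
\begin{align*}
\E[Tf(T)]&=\frac w{2\sigma}\E[\av{\Psi_2}f(T)]+o(1)=\frac w\sigma\E\av{\zeta(f(T')-f(T))}+o(1)\\
&=\frac n{w^2}\E\bigl[\dot f(T)\av{-\zeta\Psi_2/2}\bigr]+O(\beta/\sigma)+o(1).
\end{align*}
Here
\[
\av{-\zeta\Psi_2/2}=(1-p)\av{g_b^2}+p\av{g_a^2}-\av{g_ag_b}-\av{\zeta(A_{ab}+A_{jc})}.
\]
By \eqref{eq:weight}, the first two terms add up to
\[
\frac{1+O(\beta/d)}n\sum_{u\ne j}g_u^2=\frac{1+O(\beta/d)}n\,(w^2+U_4),
\]
while
\[
\av{g_ag_b}=-\frac{Q_3(Q_3+w)}{d\bar d}+O(\beta/d)\av{|g_ag_b|}.
\]
The latter is $o(d^2/n)$ in $L^1$, because $\E Q_3^2=O(d^3/n)$ by Lemma \ref{lem:var}. The fourth term is $O(d^{3/2}/n)$ in $L^1$, by \eqref{eq:avA} and the Cauchy--Schwarz inequality. Since $\E|U_4|=o(w^2)$, we conclude that $\frac n{w^2}\av{-\zeta\Psi_2/2}\to1$ in $L^1$.

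Thus $\E[Tf(T)-\dot f(T)]\to0$. As $\E T^2$ is bounded, every subsequential limit of $T$ satisfies Stein's identity and is therefore standard normal.
\end{proof}

\section{Proofs of the main results}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $d/2n=t_nq^{-h}$ with $h=h_n\in\Z$ and $t_n\to t$. Fix a finite set $R$. For $a,b\in R$ put $c=2-\delta_{ab}$. The type $(\{a,b\},h+1+l)$ then has $\nu_\tau=ct_nq^l$, and
\[
h+\sum_{k=1}^K\bigl(Y_k(a,b)-1\bigr)=\sum_{l=-h}^{K-h-1}\bigl(Y_{h+1+l}(a,b)-\mathbf 1_{\{l\ge0\}}\bigr).
\]
Fix $L$. By \eqref{eq:short}, all terms with $l<-L$ vanish with probability $1-O(q^{-L})$. By \eqref{eq:long}, the sum over $l>L$ has $L^1$-norm $O(q^{-L/2})+o(1)$. (In this proof constants may depend on $d$.) By Proposition \ref{prop:poi}, case (I), the variables $Y_{h+1+l}(a,b)$ with $|l|\le L$ converge jointly to $\Poi(ctq^l)/(ctq^l)$. These limits are independent over $l$ and over the unordered pairs $\{a,b\}$.

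Letting $L\to\infty$, we see that the displayed sums converge jointly to independent variables with the laws of $S(ct)+\log_q(ct)$. By Proposition \ref{prop:dec},
\[
\frac{nZ_{ab}-\theta(n\delta_{ab}-1)}\kappa+\log_q\frac{2n}{cd}\Rightarrow S(ct),
\]
again jointly and with independent limits. Both convergence statements now follow from \eqref{eq:Z}.

Every $t\in[1,q)$ arises along some sequence of admissible $n$. By Lemma \ref{lem:S}, the corresponding limits are not affine images of one another. The convergence of types theorem gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:paradox}]
The identity $H^i=\frac1n\sum_jH_j$ was noted after \eqref{eq:Z}. Let $\bar Y_k=\frac1n\sum_jY_k(j,j)$. By \eqref{eq:m2} and \eqref{eq:m3}, $\E(\bar Y_k-1)^2\le C(\eta_k+q^{-k})$. Hence $\E\sum_{k\le K}|\bar Y_k-1|=O(1)$, and averaging \eqref{eq:dec} gives $H^i=\theta n+O_\P(1)$.

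Every sequence of $n$ has a subsequence to which Theorem \ref{thm:fixed} applies. So $H_j-H^i+\kappa\log_qn$ is tight. Its law does not depend on $j$. The expected proportion of exceptional vertices therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In (a) we have $d\to\infty$, because $\Delta_n$ is bounded along any subsequence on which $d$ is bounded. By passing to subsequences, we may treat the ranges $d\le n^{2/5}$ and $d>n^{2/5}$ separately. Part (b) concerns only the first range.

Let $d\le n^{2/5}$. In both (a) and (b) we have $n=O(q^m)$ and $q^{m-1}=o(n)$. Apply \eqref{eq:short} with $l=m-1$ and \eqref{eq:long} with $l=m$. The last two terms in \eqref{eq:long} are $O(q^{-1/2})$, which is $o(\sqrt{n/q^m})$. So Proposition \ref{prop:dec} gives
\[
H_j=\theta(n-1)-\kappa(m-1)+\kappa\bigl(Y_m(j,j)-1\bigr)+o_\P\bigl(\sqrt{n/q^m}\bigr).
\]
Now use Proposition \ref{prop:poi}, case (II), with $\nu=D_m/2n\sim q^m/2n$. If $\nu\to\gamma/2$, it gives $Y_m(j,j)\Rightarrow\frac2\gamma\Poi(\gamma/2)$. If $\nu\to\infty$, it gives $\sqrt\nu\,(Y_m(j,j)-1)\Rightarrow\mathcal N(0,1)$. Since $\kappa\to1$, $p\to0$ and $1/d=o(\sqrt{n/q^m})$, this proves (b), and also (a) in the present range.

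Let $d>n^{2/5}$, so that $m=3$. On the event \eqref{eq:typ}, we expand $1/(1-\lambda_r)$ in \eqref{eq:Z} and obtain
\[
H_j=n-1+n\sum_{l=1}^5\frac{Q_l}{d^l}+O\Bigl(\frac n{d^3}\Bigr).
\]
With $Q_1=-p$, $Q_2=w$ and Proposition \ref{prop:dense}, this becomes
\[
H_j=n-3+\frac nd+\frac{2n}{d^2}-\frac{7-5p}d+\frac n{d^3}\bigl(U_3+O_\P(\beta)\bigr).
\]
The deterministic part equals $\theta(n-1)-2\kappa-(2-5p)/d+O(n/d^3)$. Moreover, $\beta=o(\sigma)$ and $n\sigma/d^3\sim\sqrt{2n(1-p)^3/q^3}$. This completes the proof of (a).

In case (c), some subsequence satisfies the assumptions of (b) or of Theorem \ref{thm:fixed}. Along it, a shift of $H_j$ has a non-degenerate, non-Gaussian limit. By the convergence of types theorem, no other normalization has a standard normal limit.
\end{proof}

\appendix
\section{Auxiliary results}

The first estimate goes back to McKay. In this form it is due to Gao and Ohapkin, see \cite[Theorem 1]{Gao}.

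\begin{lem}\label{lem:edge}
Let $d=o(n)$, and let $F$ be a graph on $V$ with $|F|=o(dn)$ edges and $\P(F\subset G)>0$. Put $\tilde d_u=d-\deg_Fu$. Then, for $u\ne v$ with $uv\notin F$,
\[
\P(uv\in E\mid F\subset G)=\frac{\tilde d_u\tilde d_v}{dn}\Bigl(1+O\Bigl(\frac dn+\frac{|F|}{dn}\Bigr)\Bigr).
\]
\end{lem}

\begin{lem}\label{lem:spec}
Under \eqref{eq:range}, a.a.s.\ $\max_{r\ge2}|\lambda_r|\le0.95$. If also $d\ge n^{2/5}$, then \eqref{eq:typ} holds with probability $1-O(n^{-100})$.
\end{lem}

\begin{proof}
For fixed $d$, Friedman's theorem \cite{Fri} gives $\max_{r\ge2}|\lambda_r|\le2\sqrt{d-1}/d+o(1)$ a.a.s., and $2\sqrt{d-1}/d\le2\sqrt2/3<0.95$. With probability $1-O(n^{-100})$, all non-trivial eigenvalues of $A$ are $O(\sqrt d)$. This is proved in \cite{CGJ} for $d\le n^{2/3}$ and in \cite{TY} for $n^{2/3}\le d\le n/2$. The spectral claims follow by passing to subsequences.

Finally, $(M^2)_{uv}=(A^2)_{uv}-d^2/n$. By \cite[Proposition 3.1]{He}, for $u\neq v$ and any fixed $\delta,L>0$, this exceeds $n^\delta(1+d/\sqrt n)$ in modulus with probability $O(n^{-L})$. A union bound finishes the proof.
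\end{proof}

\begin{lem}\label{lem:S}
The series \eqref{eq:S} converges almost surely, and $S(qt)$ has the same law as $S(t)$. This law is non-degenerate and not Gaussian. If $S(t')$ has the law of $cS(t)+c'$, then $t'/t$ is an integer power of $q$.
\end{lem}

\begin{proof}
By the Borel--Cantelli lemma, only finitely many terms with $l<0$ are non-zero. The terms with $l\ge0$ are independent and centered, with summable variances. Shifting $l$ by one gives the periodicity.

The law of $S(t)$ is infinitely divisible, with L\'evy measure $\sum_ltq^l\delta_{1/(tq^l)}\ne0$. For each atom, mass times position equals $1$. For $cS(t)+c'$ this product equals $c$. Uniqueness of the L\'evy measure forces $c=1$, and then $t'\in tq^\Z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABLS} N.~Alon, I.~Benjamini, E.~Lubetzky and S.~Sodin, Non-backtracking random walks mix faster, \emph{Commun. Contemp. Math.} 9 (2007).

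\bibitem{BHY} R.~Bauerschmidt, J.~Huang and H.-T.~Yau, Local Kesten--McKay law for random regular graphs, arXiv:1609.09052.

\bibitem{BHOPW} I.~Benjamini, C.~Hoppen, E.~Ofek, P.~Pra{\l}at and N.~Wormald, Geodesics and almost geodesic cycles in random regular graphs, arXiv:math/0610089.

\bibitem{BS} A.~Broder and E.~Shamir, On the second eigenvalue of random regular graphs, \emph{Proc. 28th FOCS} (1987).

\bibitem{Bro} T.~Brown, A martingale approach to the Poisson convergence of simple point processes, \emph{Ann. Probab.} 6 (1978).

\bibitem{CGJ} N.~Cook, L.~Goldstein and T.~Johnson, Size biased couplings and the spectral gap for random regular graphs, \emph{Ann. Probab.} 46 (2018).

\bibitem{CF} C.~Cooper and A.~Frieze, The cover time of random regular graphs, \emph{SIAM J. Discrete Math.} 18 (2005).

\bibitem{CD} S.~Cs\"org\H{o} and R.~Dodunekova, Limit theorems for the Petersburg game, in \emph{Sums, Trimmed Sums and Extremes}, Birkh\"auser, 1991.

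\bibitem{DJPP} I.~Dumitriu, T.~Johnson, S.~Pal and E.~Paquette, Functional limit theorems for random regular graphs, arXiv:1109.4094.

\bibitem{Fri} J.~Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{Gao} P.~Gao, Triangles and subgraph probabilities in random regular graphs, \emph{Electron. J. Combin.} 31 (2024); numbering as in arXiv:2012.01492.

\bibitem{GJS} B.~Granet, F.~Joos and J.~Schrodt, Hitting times in the binomial random graph, arXiv:2405.10756.

\bibitem{HK} L.~Hartung and A.~Klippel, Second-order cover time of random regular graphs, arXiv:2610.26363.

\bibitem{He} Y.~He, Spectral gap and edge universality of dense random regular graphs, \emph{Comm. Math. Phys.} 405 (2024); numbering as in arXiv:2203.07317.

\bibitem{HHM} R.~van der Hofstad, G.~Hooghiemstra and P.~Van Mieghem, Distances in random graphs with finite variance degrees, \emph{Random Structures Algorithms} 27 (2005).

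\bibitem{Joh} T.~Johnson, Exchangeable pairs, switchings, and random regular graphs, arXiv:1112.0704.

\bibitem{Lov} L.~Lov\'asz, Random walks on graphs: a survey, in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, Vol.~2, 1993.

\bibitem{LT} M.~L\"owe and S.~Terveer, A Central Limit Theorem for the average target hitting time for a random walk on a random graph, arXiv:2104.01053.

\bibitem{MS} O.~C.~Martin and P.~\v{S}ulc, Return probabilities and hitting times of random walks on sparse Erd\H{o}s--R\'enyi graphs, arXiv:0902.2173.

\bibitem{ML} A.~Martin-L\"of, A limit theorem which clarifies the `Petersburg paradox', \emph{J. Appl. Probab.} 22 (1985).

\bibitem{OS} A.~Ottolini and S.~Steinerberger, Concentration of hitting times in Erd\H{o}s--R\'enyi graphs, arXiv:2304.04289.

\bibitem{PRS} A.~Pizzo, D.~Renfrew and A.~Soshnikov, Fluctuations of matrix entries of regular functions of Wigner matrices, arXiv:1103.1170.

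\bibitem{Ste} C.~Stein, \emph{Approximate Computation of Expectations}, Institute of Mathematical Statistics, 1986.

\bibitem{TY} K.~Tikhomirov and P.~Youssef, The spectral gap of dense random regular graphs, \emph{Ann. Probab.} 47 (2019).

\end{thebibliography}

\end{document}
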